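# Implicit Runge–Kutta schemes beyond order two for box-constrained control of the heat equation with terminal observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Runge–Kutta time discretizations for distributed control of the Neumann heat equation on a smooth domain in $\mathbb R^d$, with terminal observation and constant bounds on the control. The bounds produce kinks in time, which for ordinary differential equations limit the order to two in general. We show that this limit does not apply here.

Take a Gauss, Radau or Lobatto scheme of order $r\ge3$ on a mesh with $N$ steps which is sufficiently graded towards the final time and unrelated to the active set. Measure the $L^2$ error of the terminal state, and of the adjoint state and the control at the mesh points. For all data of positive Sobolev regularity this error is $O(N^{-5/2+\eta})$ for every $\eta>0$.

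For an open and dense set of $C^1$ targets satisfying the boundary condition, the order is at least $\min\{r,2+d/2\}$, up to a logarithm if the two numbers agree. For these targets the full order $r$ is attained if the adjoint state has no critical point at the levels of the bounds. If it has one and $r>2+d/2$, the order is exactly $2+d/2$ for all but countably many admissible grading exponents. For the same targets and $r\le6$, a second solve on a refined mesh restores the order $r$. Space is not discretized.

## 1 Introduction

This paper determines which convergence order implicit Runge–Kutta schemes retain in a distributed parabolic control problem when the control is subject to pointwise bounds. We keep the standard discretization, which has one control per stage, imposes the bounds on these controls, and lets discretization and optimization commute. The optimal control typically has a kink in time where it reaches a bound. A quadrature formula integrates a kink with order two only, so schemes of higher order appear to be pointless. We prove that the actual limit is higher and depends on the space dimension.

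We consider the problem
$$
\begin{gathered}
\min\ \tfrac12\|y(T)-y_D\|^2+\tfrac\nu2\int_0^T\|u\|^2\,dt,\\
y_t+Ay=u,\qquad y(0)=v,\qquad u_a\le u\le u_b .
\end{gathered}\tag{1}
$$
Here $\Omega\subset\mathbb R^d$ is a bounded domain with $C^\infty$ boundary, $\|\cdot\|$ is the norm of $L^2(\Omega)$, and $A=-\Delta$ with Neumann conditions. The numbers $\nu>0$ and $u_a<u_b$ are fixed, and $v,y_D\in H^\sigma(\Omega)$ for some $0<\sigma\le1$.

Without bounds, the additional order conditions for control problems are due to Hager [7] and to Bonnans and Laurent-Varin [1]. Flaig [5] derived them up to order six from Butcher's simplifying assumptions, and observed the corresponding rates for the unconstrained version of (1). That paper is our starting point. Lang and Schmitt [10] developed Peer methods of higher order, with a convergence proof for unconstrained controls.

With bounds, Dontchev, Hager and Veliov [3] proved order two for ordinary differential equations. For parabolic problems, order two was obtained by Meidner and Vexler [12] and by von Daniels, Hinze and Vierling [2]. The highest order known to us is the essentially third order of Springer and Vexler [14]. It concerns finitely many time-dependent controls and uses variational discretization, in which the kinks are located and integrated inside the time steps.

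Our observation is that the discretization error only sees spatial averages of the control. The kinks lie on a moving hypersurface, and the averages are smooth in time as long as this hypersurface stays regular. Singularities arise at its critical points, where the active set can change its topology. They become weaker as the dimension grows. Put
$$r_d=2+d/2 .$$
For the schemes of order $r\ge3$ in Assumption 2.1, the graded meshes (6) and the error (7), we prove the following.

- Every order below $5/2$ is attained, with no assumption on the active set (Theorem 3.1).
- For regular data, which are generic (Theorem 3.3), the order is at least $\min\{r,r_d\}$, up to a logarithm if $r=r_d$. It is $r$ if there are no critical points (Theorem 3.5).
- For regular data with a critical point and $r>r_d$, the order is exactly $r_d$ on the standard graded mesh, except possibly for countably many grading exponents (Theorem 3.7).
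- For regular data and $r<r_d^2$, two solves with $O(N)$ steps give the order $r$ (Corollary 3.8).

Section 2 introduces the discretization and reduces its error to a quadrature error. Section 3 contains the convergence results and Section 4 an explicit example. Two proofs are deferred to the appendices.

## 2 Time discretizations

### 2.1 Runge–Kutta schemes for the constrained problem

Let $X=\{f\in C^1(\bar\Omega):\partial_nf=0\text{ on }\partial\Omega\}$. We use the following standard facts, see [11, Chapters 3 and 5]. For $s>0$ in bounded intervals,
$$
\begin{aligned}
\|\partial_x^\alpha e^{-sA}f\|_{L^k}&\lesssim s^{-|\alpha|/2}\|f\|_{L^k}&&(k=2,\infty),\\
\|\partial_x^\alpha e^{-sA}f\|_{L^\infty}&\lesssim s^{(1-|\alpha|)/2}\|f\|_{C^1}&&(\alpha\ne0,\ f\in X).
\end{aligned}\tag{2}
$$
The semigroup is strongly continuous on $X$, and $e^{-sA}f\to f$ in $C^2(\bar\Omega)$ as $s\to0$ for smooth $f\in X$. Moreover $H^\sigma(\Omega)=D(A^{\sigma/2})$.

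We work with the remaining time $s=T-t$. The solution $(\bar y,\bar u)$ of (1) is characterized by
$$
\bar u(T-s)=\Pi(p(s)),\qquad p(s)=e^{-sA}\varphi,\qquad \varphi=y_D-\bar y(T),
$$
where
$$
\Pi(p)=\max\{u_a,\min\{u_b,p/\nu\}\}=u_a+\tfrac1\nu\big[(p-\nu u_a)_+-(p-\nu u_b)_+\big].\tag{3}
$$
As $\bar u$ is bounded, $\|\varphi\|_{H^\sigma}\lesssim1+\|v\|+\|y_D\|_{H^\sigma}$. The functions $q_a=p-\nu u_a$ and $q_b=p-\nu u_b$ solve $q_s=\Delta q$ with $\partial_nq=0$.

Let $0=s_0<\dots<s_N=T$, $I_n=[s_n,s_{n+1}]$ and $\tau_n=|I_n|$. Consider an $m$-stage scheme with matrix $\mathcal A=(a_{ij})$, weights $b_i$ and nodes $c_i=\sum_ja_{ij}$. Its stages belong to the remaining times $s_{ni}=s_n+\theta_i\tau_n$, where $\theta_i=1-c_i$. The discrete problem is
$$
\begin{gathered}
\min\ \tfrac12\|y_0-y_D\|^2+\tfrac\nu2\sum_{n,i}\tau_nb_i\|u_{ni}\|^2,\qquad u_a\le u_{ni}\le u_b,\qquad y_N=v,\\
y_{ni}=y_{n+1}+\tau_n\sum_ja_{ij}(u_{nj}-Ay_{nj}),\qquad
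y_n=y_{n+1}+\tau_n\sum_ib_i(u_{ni}-Ay_{ni}).
\end{gathered}\tag{4}
$$
The equations are understood mode by mode in the eigenbasis of $A$, and $y_0$ approximates $\bar y(T)$. Define
$$
R(z)=1-zb^\top(I+z\mathcal A)^{-1}\mathbf 1,\qquad b_iE_i(z)=\big(b^\top(I+z\mathcal A)^{-1}\big)_i .
$$

**Assumption 2.1.** Let $r\ge3$ and $\kappa=\lceil r/2\rceil$.

1. We have $b_i>0$ and $0\le c_i\le1$.
2. The scheme has classical order at least $r$ and satisfies the simplifying assumption D$(\kappa-1)$, that is, $\sum_ib_ic_i^{k-1}a_{ij}=b_j(1-c_j^k)/k$ for $1\le k\le\kappa-1$ and all $j$.
3. On $z\ge0$ the matrix $(I+z\mathcal A)^{-1}$ exists and is bounded, and $|R(z)|\le1$.

**Remark 2.2.** Every Gauss, Radau IA, Radau IIA, Lobatto IIIA, Lobatto IIIB and Lobatto IIIC scheme of order $r\ge3$ satisfies this assumption, see [8, Section IV.5]. For the third item, note that $\det(I+z\mathcal A)$ is the denominator of an A-stable Padé approximation and that zero is at most a simple eigenvalue of $\mathcal A$. For $r\le6$ the condition D$(\kappa-1)$ is the one used in [5].

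Put $R_n=\prod_{l<n}R(\tau_lA)$ and $E_{ni}=E_i(\tau_nA)R_n$. These operators are self-adjoint and uniformly bounded. Elimination of the stages gives $y_0=R_Nv+\sum\tau_nb_iE_{ni}u_{ni}$. Hence the unique solution of (4) is characterized by
$$
u_{ni}=\Pi(p_{ni}),\qquad p_{ni}=E_{ni}\varphi_h,\qquad p_n=R_n\varphi_h,\qquad \varphi_h=y_D-y_0 .\tag{5}
$$
The values $p_n$ and $p_{ni}$ are those of the adjoint Runge–Kutta scheme of [5, 7].

We fix $\gamma\ge2r/\sigma$ and $C_0>0$, and consider meshes with
$$
\tau_n\le C_0\,h\,(s_n+h^\gamma)^{1-1/\gamma}\tag{6}
$$
for a small parameter $h$. The *standard graded mesh* $s_n=T(n/N)^\gamma$ has this property with $h=1/N$. As in [7], the control at a mesh point is recovered from the adjoint state. The error is
$$
e_h=\|\bar y(T)-y_0\|+\max_n\|p(s_n)-p_n\|+\max_n\|\bar u(T-s_n)-\Pi(p_n)\| .\tag{7}
$$
Assumption 2.1 and condition (6) are in force from now on. Constants in $\lesssim$ do not depend on $h$ or on the particular mesh.

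### 2.2 Reduction to a quadrature error

**Lemma 2.3.** *Write $e^{\theta_iz}E_i(z)=\sum_{k\ge0}\rho_{ki}(-z)^k$. Then $\rho_{0i}=1$ and $\rho_{ki}=0$ for $0<k<\kappa$. For $k+l\le r-1$,*
$$
\sum_ib_i\rho_{ki}\theta_i^l=\begin{cases}1/(l+1),&k=0,\\0,&k\ge1.\end{cases}\tag{8}
$$

*Proof.* By induction, D$(\kappa-1)$ gives $(b^\top\mathcal A^k)_i=b_i\theta_i^k/k!$ for $k<\kappa$. Thus $E_i(z)=e^{-\theta_iz}+O(z^\kappa)$.

The classical order conditions include $b^\top\mathcal A^kc^l=\frac1{k!}\int_0^1(1-t)^kt^l\,dt$ for $k+l\le r-1$. Therefore
$$
\sum_ib_iE_i(z)e^{\xi\theta_i}=\int_0^1e^{(\xi-z)\theta}\,d\theta+O\big((|z|+|\xi|)^r\big).
$$
Replace $\xi$ by $\xi+z$ and compare coefficients. ∎

**Lemma 2.4.** *For all $n$ we have $\|(R_n-e^{-s_nA})f\|\lesssim h^r\|f\|_{H^\sigma}$.*

*Proof.* For $\lambda\ge0$ put $\vartheta=h\lambda^{1/\gamma}$, $x_l=\lambda s_l$ and $z_l=\lambda\tau_l$. Since $r/\gamma\le\sigma/2$, it suffices to show
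$$\Big|\prod_{l<n}R(z_l)-e^{-x_n}\Big|\lesssim\vartheta^r .$$
This is trivial unless $\vartheta$ is small. In that case (6) gives $z_l\le C_0\vartheta(1+x_l)$.

Choose $\bar z>0$ such that $|z+\log R(z)|\le\min\{z/2,Cz^{r+1}\}$ on $[0,\bar z]$, and put $\bar x=\bar z/(C_0\vartheta)-1$. As long as $x_{n-1}\le\bar x$, the difference is at most
$$Ce^{-x_n/2}\sum_{l<n}z_l^{r+1}\lesssim\vartheta^r(1+x_n)^{r+1}e^{-x_n/2}\lesssim\vartheta^r .$$
For later $n$ both terms have modulus at most $e^{-\bar x/2}\lesssim\vartheta^r$, because $|R|\le1$. ∎

Fix $C_1\ge1$ with $4C_0C_1^{-1/\gamma}\le1$, and let $n_0$ be the first index with $s_{n_0}\ge C_1h^\gamma$. Then
$$
s_{n_0}\lesssim h^\gamma,\qquad \tau_n/s_n\le2C_0hs_n^{-1/\gamma}\le\tfrac12\quad(n\ge n_0).\tag{9}
$$
For a smooth function $f$ of $s$ put
$$
f^{ni}=f(s_{ni})+\delta_{ni}f,\qquad \delta_{ni}f=\sum_{k=\kappa}^{r-1}\rho_{ki}\tau_n^k\,\partial_s^kf(s_{ni}).
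$$
For a weight $\chi(x,s)$ we define the quadrature error
$$
\mathcal E_\chi(q,w)=\sum_{n\ge n_0}\int_\Omega\Big[\tau_n\sum_ib_i\,\chi(s_{ni})\,(q^{ni})_+\,w^{ni}-\int_{I_n}\chi\,q_+w\,ds\Big]dx .
$$
It is linear in $\chi$, and we write $\mathcal E$ if $\chi=1$. Finally, let
$$
\mathcal R_h=\sup\big\{|\mathcal E(q_a,w)-\mathcal E(q_b,w)|:\ w(s)=e^{-sA}\psi,\ \|\psi\|=1\big\}.
$$

**Proposition 2.5.** *With $K_0=1+\|v\|_{H^\sigma}+\|y_D\|_{H^\sigma}$,*
$$
e_h\lesssim\mathcal R_h+K_0h^r,\qquad \mathcal R_h\lesssim\|\bar y(T)-y_0\|+K_0h^r .
$$
*The constants are independent of $v$ and $y_D$.*

*Proof.* We use the dual formulation familiar from controllability problems [6]. Let
$$
G(f)=f+\int_0^Te^{-sA}\Pi(e^{-sA}f)\,ds,\qquad G_h(f)=f+\sum_{n,i}\tau_nb_iE_{ni}\Pi(E_{ni}f).
$$
Then $G(\varphi)=y_D-e^{-TA}v$ and $G_h(\varphi_h)=y_D-R_Nv$.

The function $\Pi$ is monotone and Lipschitz, and $b_i>0$. So $G$ and $G_h$ are strongly monotone with constant one and uniformly Lipschitz on $L^2(\Omega)$. Consequently $\|\bar y(T)-y_0\|=\|\varphi-\varphi_h\|$ is bounded above and below by multiples of $\|G_h(\varphi)-G_h(\varphi_h)\|$. By Lemma 2.4, this norm differs from $\|G_h(\varphi)-G(\varphi)\|$ by $O(K_0h^r)$, and $e_h\lesssim\|\varphi-\varphi_h\|+K_0h^r$. It remains to show, for $\|\psi\|=1$, that
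$$
(G_h(\varphi)-G(\varphi),\psi)=\tfrac1\nu\big[\mathcal E(q_a,w)-\mathcal E(q_b,w)\big]+O(K_0h^r).\tag{10}
$$

Replace $E_{ni}$ by $\tilde E_{ni}=E_i(\tau_nA)e^{-s_nA}$, first inside and then outside of $\Pi$. Since $\|\Pi(f)\|_{H^\sigma}\lesssim1+\|f\|_{H^\sigma}$, Lemma 2.4 bounds the change by $O(K_0h^r)$. The steps $n<n_0$ contribute $O(h^\gamma)$.

For all $z\ge0$ we have $|E_i(z)-e^{-\theta_iz}\sum_{k<r}\rho_{ki}(-z)^k|\lesssim z^r$. For $n\ge n_0$ the spectral theorem therefore gives
$$
\|\tilde E_{ni}\psi-w^{ni}\|\lesssim(\tau_n/s_n)^r,\qquad\|\tilde E_{ni}\varphi-p^{ni}\|\lesssim K_0(\tau_n/s_n)^r .
$$
By (9), $\sum_{n\ge n_0}\tau_n(\tau_n/s_n)^r\lesssim h^r\int_0^Ts^{-r/\gamma}ds\lesssim h^r$. Now insert (3). The constant $u_a$ contributes nothing, because $\int_\Omega w\,dx$ does not depend on $s$. This proves (10). ∎

## 3 Convergence order of the Runge–Kutta discretizations

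We begin with the estimate which needs no information about the active set.

**Theorem 3.1.** *Let Assumption 2.1 and (6) hold, and let $0<\eta<1$. For all $v,y_D\in H^\sigma(\Omega)$,*
$$
e_h\le C\,h^{5/2-\eta}\big(1+\|v\|_{H^\sigma}+\|y_D\|_{H^\sigma}\big),
$$
*where $C$ is independent of $h$, $v$ and $y_D$.*

*Proof.* The proof is given in Appendix A. It rests on the fact that the strength $|p_s|$ of a kink equals $|\Delta p|$, so that a strong kink cannot occur simultaneously on a large set. ∎

For higher orders we need the geometry of the active set. A point $(x_*,s_*)\in\bar\Omega\times[0,T]$ is called *critical* if $p\in\{\nu u_a,\nu u_b\}$ and $\nabla p=0$ there. We then call $s_*$ a critical time. Gradients and Hessians always refer to $x$. If $y_D\in X$, then $\varphi\in X$ by (2), so the definition also makes sense for $s_*=0$.

**Assumption 3.2 (Regular data).** We have $y_D\in X$, and at every critical point
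$$0<s_*<T,\qquad\Delta p\ne0,\qquad\det\nabla^2p\ne0 .$$

At a critical point, the Jacobian of $(x,s)\mapsto(p,\nabla p)$ is $\pm\Delta p\,\det\nabla^2p$. So regular data have finitely many critical points.

**Theorem 3.3.** *For every fixed $v$, the targets $y_D$ which satisfy Assumption 3.2 form an open and dense subset of $X$.*

*Proof.* This is a transversality argument, given in Appendix B. ∎

The next lemma shows that a kink on a regular hypersurface costs no order. For a length $\ell>0$, the symbol $\partial_\ell$ denotes any product, possibly empty, of the operators $\ell\partial_{x_j}$ and $\ell^2\partial_s$.

**Lemma 3.4.** *Let $q,w,\chi$ be smooth on $\bar\Omega\times(0,T]$, with $\partial_nq=0$. Let $\chi$ be supported in $\bar\Omega\times J$, where $J\subset(0,T]$ is a compact interval with $|J|\lesssim\ell^2$. Suppose that the steps meeting $J$ have length at most $\varepsilon\ell^2$, where $\varepsilon\lesssim1$. Suppose further that, with $0<M\le M'$, we have on $\operatorname{supp}\chi$*
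$$
|\partial_\ell\chi|\lesssim1,\qquad|q|\lesssim M',\qquad|\partial_\ell q|\lesssim M\ \ (\partial_\ell\ne\mathrm{id}),\qquad|q|+\ell|\nabla q|\gtrsim M,
$$
*and that the integral of $|\partial_\ell w|$ over every time slice of $\operatorname{supp}\chi$ is $\lesssim W$. Then*
$$|\mathcal E_\chi(q,w)|\lesssim\varepsilon^r\ell^2M'W .$$

*Proof.* Fix a smooth function $\omega$ with values in $[0,1]$, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. For a small $c>0$, the vector field
$$V=\omega\big(|q|/(cM)\big)\,\nabla q/|\nabla q|^2$$
is smooth near $\operatorname{supp}\chi$ and satisfies $|\partial_\ell V|\lesssim\ell/M$ on this set. It is tangent to $\partial\Omega$, and $V\cdot\nabla q=1$ where $|q|\le cM$.

Let $H=1_{(0,\infty)}$. For smooth $g$ supported in $\operatorname{supp}\chi$ we claim that
$$
\frac d{ds}\int_\Omega H(q)\,g\,dx=\int_\Omega H(q)\big(g_s-\operatorname{div}(q_sgV)\big)dx .\tag{11}
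$$
If $H$ is replaced by a smooth function whose derivative is supported in $[0,cM]$, then $\partial_sH(q)=q_sV\cdot\nabla H(q)$. Formula (11) follows by integration by parts, without boundary terms. Dominated convergence in the form integrated over $s$ gives the claim. The right-hand side of (11) is an integral of the same type, so the formula can be iterated. Each differentiation costs a factor $\ell^{-2}$.

Put $g_0=qw$ and $g_k=q\,\partial_s^kw+w\,\partial_s^kq$ for $k\ge\kappa$. With all functions evaluated at $s_{ni}$,
$$
(q^{ni})_+w^{ni}=H(q)\Big(g_0+\sum_{k=\kappa}^{r-1}\rho_{ki}\tau_n^kg_k\Big)+\mathrm{Rem},
$$
$$
|\mathrm{Rem}|\le|\delta_{ni}q|\,|\delta_{ni}w|+|\delta_{ni}q|\,|w|\,1_{\{|q|\le|\delta_{ni}q|\}} .
$$
By (11), the functions $F_k=\int_\Omega H(q)\chi g_k\,dx$ are smooth, with $|F_k^{(j)}|\lesssim\ell^{-2k-2j}M'W$. Expand $F_k$ at $s_n$ with a remainder of order $r-k$, and use (8). This gives
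$$
\Big|\tau_n\sum_ib_i\Big(F_0+\sum_{k=\kappa}^{r-1}\rho_{ki}\tau_n^kF_k\Big)(s_{ni})-\int_{I_n}F_0\,ds\Big|\lesssim\tau_n\varepsilon^rM'W .
$$

For the remainder let $0<\delta\le c$, and let $\tilde q$ be the truncation of $q$ to $[-\delta M,\delta M]$. Then
$$
\int_{\{|q|<\delta M\}}|\chi w|\,dx=\int_\Omega|\chi w|\,V\cdot\nabla\tilde q\,dx=-\int_\Omega\tilde q\operatorname{div}(|\chi w|V)\,dx\lesssim\delta W .
$$
For $\delta>c$ the resulting bound is trivial. Since $|\delta_{ni}q|\lesssim\varepsilon^\kappa M$ and $\int_\Omega|\chi\,\delta_{ni}w|\,dx\lesssim\varepsilon^\kappa W$, we obtain $\int_\Omega|\chi\,\mathrm{Rem}|\,dx\lesssim\varepsilon^{2\kappa}MW$.

Finally, $2\kappa\ge r$, and the steps meeting $J$ have total length $\lesssim\ell^2$. ∎

We also allow a refinement at the critical times. For $\beta\ge1$ consider the condition
$$
\tau_n\lesssim h\big(\operatorname{dist}(I_n,s_*)+h^\beta\big)^{1-1/\beta}\qquad\text{for all }n\text{ and all critical times }s_* .\tag{12}
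$$
For $\beta=1$ it follows from (6), so in this case the mesh needs no information about the solution.

**Theorem 3.5.** *Let Assumptions 2.1 and 3.2 hold, and let the mesh satisfy (6) and (12). Then*
$$
e_h\lesssim\begin{cases}h^r,&r<\beta r_d,\\ h^r|\log h|,&r=\beta r_d,\\ h^{\beta r_d},&r>\beta r_d.\end{cases}
$$
*If there are no critical points, then $e_h\lesssim h^r$ on every mesh satisfying (6). The constants depend on the data.*

*Proof.* By Proposition 2.5 it suffices to bound $\mathcal E(q,w)$ for $q\in\{q_a,q_b\}$ and $w=e^{-sA}\psi$ with $\|\psi\|=1$.

At a critical point with $q=0$, put $a=\Delta p(x_*,s_*)$, $B=\nabla^2p(x_*,s_*)$ and
$$
\varrho=\big(|x-x_*|^4+(s-s_*)^2\big)^{1/4},\qquad Q_*=a(s-s_*)+\tfrac12(x-x_*)\cdot B(x-x_*).
$$
Taylor's formula gives $q=Q_*+O(\varrho^3)$ and $\nabla q=\nabla Q_*+O(\varrho^2)$. The function $|Q_*|+\varrho|\nabla Q_*|$ is parabolically homogeneous of degree two and vanishes only for $\varrho=0$. Hence, for a small fixed $\bar\ell$ and $\varrho\le2\bar\ell$,
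$$
\varrho^2\lesssim|q|+\varrho|\nabla q|\lesssim\varrho^2 .\tag{13}
$$
We take $\bar\ell\le1$ so small that these neighborhoods are disjoint and lie in $2\bar\ell^2<s<T$.

Put $\ell_0=h^{\beta/2}$. We split the constant one into four kinds of weights.

*Layers.* These are $\chi=\omega(s/\ell^2)-\omega(2s/\ell^2)$ with $\ell^2=2^{-j}\bar\ell^2$, $j\ge0$. Only those with $\ell^2\gtrsim h^\gamma$ contribute. On their supports $|q|+|\nabla q|\gtrsim1$, by continuity up to $s=0$. By (2) and (6), Lemma 3.4 applies with $M=\ell$, $M'=W=1$ and $\varepsilon\sim h\ell^{-2/\gamma}$. The layers contribute
$$\lesssim h^r\sum_\ell\ell^{2-2r/\gamma}\lesssim h^r .$$

*Shells.* For each critical point these are $\chi=\omega(\varrho/\ell)-\omega(2\varrho/\ell)$ with $\ell=2\ell_0,4\ell_0,\ldots\le\bar\ell$. All derivatives of $q$ and $w$ are bounded there. By (12) and (13), Lemma 3.4 applies with $M=M'=\ell^2$, $W=\ell^d$ and $\varepsilon\sim h\ell^{-2/\beta}$. Thus
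$$
|\mathcal E_\chi(q,w)|\lesssim h^r\ell^{\,2r_d-2r/\beta}.\tag{14}
$$
Summation over $\ell$ gives the three cases of the theorem.

*Cores.* These are $\chi=\omega(\varrho/\ell_0)$. The steps concerned have total length $\lesssim\ell_0^2$. On the support, $|q|+|q^{ni}|\lesssim\ell_0^2$, and $w$ and $w^{ni}$ are bounded. So a core contributes $\lesssim\ell_0^{d+4}=h^{\beta r_d}$.

*The rest.* The remaining weight has uniformly bounded derivatives. Its support keeps a fixed distance from $s=0$ and from the critical points with $q=0$. Lemma 3.4 with $\ell=M=M'=W=1$ gives $O(h^r)$.

Without critical points only the layers and the rest occur. ∎

**Corollary 3.6.** *For regular data on the standard graded mesh, the schemes of Remark 2.2 with $r\ge4$ converge with order at least $5/2$, $3$ and $7/2$ for $d=1$, $2$ and $3$. For the two-stage Radau schemes the errors are $O(h^{5/2})$, $O(h^3|\log h|)$ and $O(h^3)$, respectively.*

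*Proof.* Apply Theorem 3.5 with $\beta=1$. ∎

Next we show that a single critical point enforces the order $r_d$, however high the classical order is.

**Theorem 3.7.** *Let Assumptions 2.1 and 3.2 hold with $r>r_d$, and use the standard graded mesh. Suppose that there is a critical point for which $\mu=(s_*/T)^{1/\gamma}$ is irrational. Then*
$$
0<\limsup_{N\to\infty}N^{r_d}\|\bar y(T)-y_0\|\le\limsup_{N\to\infty}N^{r_d}e_h<\infty .
$$

For given regular data with a critical point, the hypothesis on $\mu$ excludes only countably many $\gamma$. The case $d=1$ shows that $5/2$ cannot be replaced by a larger number in Theorem 3.1.

*Proof.* The upper bound is Theorem 3.5. By Proposition 2.5, the lower bound follows once we find one $\psi$ with
$$\limsup h^{-r_d}|\mathcal E(q_a,w)-\mathcal E(q_b,w)|>0 .$$

*Choice of $\psi$.* The functionals $\psi\mapsto(e^{-s^jA}\psi)(x^j)$ at distinct points $(x^j,s^j)$ with $s^j>0$ are linearly independent. To see this, apply a vanishing linear combination to the eigenfunctions of $A$ and cancel the exponential factor belonging to the smallest $s^j$. The eigenfunctions span a dense subspace of $C(\bar\Omega)$. So the combination of the Dirac measures belonging to this time equals an $L^2$ function, and its coefficients vanish. Induction gives the claim. We can thus choose $\psi$ with $w(x_*,s_*)=1$ and $w=0$ at all other critical points.

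*Rescaling.* Let $\tau=\gamma T\mu^{\gamma-1}h$, which is asymptotically the step size at $s_*$. Use the partition of the last proof with $\beta=1$, but with the core radius $\ell_0=L\sqrt\tau$ for a fixed $L\ge1$.

The layers and the rest contribute $O(h^r)$. The other cores contribute $o(h^{r_d})$, since $w$ vanishes at their centers. By (14), the shells contribute at most $CL^{2r_d-2r}\tau^{r_d}$, with $C$ independent of $L$.

In the remaining core substitute $x=x_*+\sqrt\tau\,Y$ and $s=s_*+\tau S$. Then $q/\tau\to aS+\frac12Y\cdot BY$ and $w\to1$ uniformly, while $\delta_{ni}q$ and $\delta_{ni}w$ are $O(\tau^2)$. The rescaled domain tends to $\mathbb R^d$ or to a half space. Put $c_*=1$ or $c_*=1/2$ accordingly, and
$$
F_L(S)=c_*\int_{\mathbb R^d}\omega\big((|Y|^4+S^2)^{1/4}/L\big)\,\big(aS+\tfrac12Y\cdot BY\big)_+\,dY .
$$
The integrand is even in $Y$, which explains the factor $1/2$.

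Since $\mu$ is irrational, every $\vartheta\in[0,1]$ is a limit of fractional parts of $N\mu$. Along such a subsequence the rescaled mesh tends to $\mathbb Z-\vartheta$. The contribution of the core, divided by $\tau^{r_d}$, therefore tends to
$$
Z_L(\vartheta)=\sum_{k\in\mathbb Z}\sum_ib_iF_L(k+\theta_i-\vartheta)-\int_{\mathbb R}F_L\,dS .
$$
It remains to bound $\max|Z_L|$ from below, uniformly for large $L$.

*The limit does not vanish.* Write $\hat F(\xi)=\int F(S)e^{-\mathrm i\xi S}dS$. For integers $j\ge1$,
$$
\int_0^1Z_L(\vartheta)e^{2\pi\mathrm ij\vartheta}d\vartheta=\hat F_L(2\pi j)\sum_ib_ie^{2\pi\mathrm ij\theta_i}.\tag{15}
$$
By Dirichlet's approximation theorem we can fix $j$ such that every $j\theta_i$ is within $1/6$ of an integer. As the weights are positive, the last sum has real part at least $1/2$.

In $\hat F_1$ substitute $S'=S+Y\cdot BY/(2a)$ and integrate by parts in $S'$. This gives
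$$
\hat F_1(\xi)=-c_*|a|\,\xi^{-2}\int_{\mathbb R^d}e^{\mathrm i\xi\,Y\cdot BY/(2a)}\big(f(Y)+\xi^{-1}f_\xi(Y)\big)\,dY .
$$
Here $f\in C_c^\infty$ with $f(0)=1$, and the functions $f_\xi$, $\xi\ge1$, form a bounded family in $C_c^\infty$. Since $B$ is invertible, the stationary phase formula [9, Section 7.7] shows that $\xi^{r_d}|\hat F_1(\xi)|$ has a positive limit as $\xi\to\infty$.

By scaling, $\hat F_L(\xi)=L^{2r_d}\hat F_1(L^2\xi)$. So $|\hat F_L(2\pi j)|$ has a positive limit as $L\to\infty$, and (15) gives $\max|Z_L|\ge c>0$ for all large $L$. We conclude by choosing $L$ with $CL^{2r_d-2r}<c/2$. ∎

The critical times are not known in advance, but the first solve determines them accurately enough.

**Corollary 3.8.** *Let Assumptions 2.1 and 3.2 hold with $r_d\le r<r_d^2$, and choose $r/r_d<\beta<r_d$. Compute $\varphi_h$ on the standard graded mesh. For each critical time $\tilde s\in[1/|\log h|,T]$ of the function $e^{-sA}\varphi_h$, add those points $\tilde s\pm T(n/N)^\beta$, $0\le n\le N$, which lie in $[0,T]$. For large $N$ the new mesh has $O(N)$ steps, and the error on it is $O(N^{-r})$.*

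As $r_d^2\ge25/4$, for regular data every scheme of Remark 2.2 up to order six reaches its classical order with at most two solves, in every dimension.

*Proof.* Theorem 3.5 gives $\|\varphi-\varphi_h\|\lesssim h^\beta$. By (2) and Sobolev embedding, $e^{-sA}(\varphi_h-\varphi)$ tends to zero in $C^1(\bar\Omega)$, uniformly for $s\ge1/|\log h|$. So the perturbed critical points lie in small neighborhoods of the exact ones. In these neighborhoods the perturbation is $O(h^\beta)$ with all derivatives.

The map $(p,\nabla p)$ has a nonzero Jacobian there. Hence each neighborhood contains at most one perturbed critical point. At an interior point the inverse function theorem provides one, at distance $O(h^\beta)$.

At a boundary point, tangential differentiation of $\partial_np=0$ gives
$$
t\cdot\nabla^2p\;n=0\qquad\text{for all tangent vectors }t,\text{ wherever }\nabla p=0.\tag{16}
$$
So the tangential block of the Hessian is invertible, and we apply the inverse function theorem to $(p,\nabla_{\partial\Omega}p)$ on $\partial\Omega\times(0,T)$.

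The new mesh thus has $O(N)$ steps and satisfies (6) and (12). Since $\beta r_d>r$, Theorem 3.5 applies with order $r$. ∎

**Remark 3.9 (Stage controls).** If the scheme satisfies D$(\zeta)$ and $k=\min\{r,\zeta+1\}$, then $|E_i(z)-e^{-\theta_iz}|\lesssim\min\{1,z^k\}$. With the bound $z_n\le C_0\vartheta(1+x_n)$ from the proof of Lemma 2.4, this yields
$$\max_{n,i}\|u_{ni}-\bar u(T-s_{ni})\|\lesssim e_h+h^k .$$
For the three-stage Gauss scheme, the orders of Corollary 3.6 therefore hold for the stage controls themselves.

**Remark 3.10 (Scope).** We make no statement about the state at intermediate times. The gain over order two comes from integration in space. A fixed spatial grid with nodal bounds leads to a problem for ordinary differential equations, to which the theorems do not apply.

## 4 An example

Both alternatives of Section 3 occur in one explicit family. Let $\Omega$ be the unit ball. Let $\varphi$ be the first nonconstant radial eigenfunction of $A$, with eigenvalue $\lambda$ and $\varphi(0)=1$. For $d=1$ this is $\cos\pi x$. Its radial derivative is negative for $0<|x|<1$, it is negative on $\partial\Omega$, and $\nabla^2\varphi(0)=-(\lambda/d)I$.

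Take $v=0$, bounds with $0<\nu u_a<1<\nu u_b$, and $y_D=G(\varphi)\in X$. Then $p(s)=e^{-\lambda s}\varphi$. The control has its kinks on the moving sphere $\{\varphi=\nu u_ae^{\lambda s}\}$.

If $\nu u_a<e^{-\lambda T}$, this sphere exists at all times and there is no critical point. By Theorem 3.5 every scheme of Remark 2.2 attains its classical order. This holds although every time step contains kinks of $\bar u(x,\cdot)$ for a set of points $x$ of positive measure.

If $\nu u_a>e^{-\lambda T}$, the sphere collapses at $s_*=\lambda^{-1}\log(1/(\nu u_a))$. The only critical point is $(0,s_*)$, and the data are regular. For all but countably many such $u_a$, every scheme of Remark 2.2 with $r>r_d$ has exactly the order $2+d/2$ on the standard graded mesh.

## 5 Conclusions and Outlook

For problem (1), control bounds do not restrict Runge–Kutta schemes to order two on meshes graded towards the final time. For generic data the moving kinks cause no loss of order in the error (7). The loss comes from finitely many critical points, whose effect is of order $2+d/2$ and can be removed by local refinement.

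Several questions remain open. We do not know whether Theorem 3.1 holds with $\eta=0$. For a tracking term over $(0,T)$ or a semilinear state equation, the adjoint state is no longer smooth across the boundary of the active set, so Lemma 3.4 would need a version with limited regularity. It also remains to determine how fine a spatial discretization must be to preserve the averaging.

## Appendix A. Proof of Theorem 3.1

Assumption 2.1 and (6) remain valid if $r$ is replaced by three. So we may take $r=3$. Then $\delta_{ni}f=\rho_{2i}\tau_n^2f_{ss}(s_{ni})$ and $\sum_ib_i\rho_{2i}=0$.

We first treat polynomials and then use local Taylor approximation, a technique that goes back to Yomdin, see [15]. The factor $q_s=\Delta q$ plays a role similar to that of the curvature damping factors of Sogge and Stein [13].

**Lemma A.1.** *Let $Q(x,s)$, $W(x,s)$ and $\Phi(x)$ be polynomials of degree at most $K$. Suppose that $Q_s=\Delta Q$ and that the coefficients of $Q$ and $W$ have modulus at most one. Let $D=\{x\in[0,1]^d:\Phi(x)<0\}$. For consecutive steps $I_n\subset[0,2]$ of length at most $\varepsilon\le1$,*
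$$
\Big|\sum_n\int_D\Big[\tau_n\sum_ib_i(Q^{ni})_+W^{ni}-\int_{I_n}Q_+W\,ds\Big]dx\Big|\le C\varepsilon^{5/2},
$$
*where $C$ depends only on $K$, $d$ and the scheme.*

*Proof. Step 1: removal of the stage defects.* Fix $x$ such that $Q(x,\cdot)\not\equiv0$. Factorization gives $|Q_{ss}|\le K^2|Q|/\delta^2$ at distance $\delta$ from the complex roots.

Consider a step whose distance from the roots exceeds a large multiple of $\varepsilon$. There $Q$ and all $Q^{ni}$ have the same constant sign. Since $\sum_ib_i\rho_{2i}=0$,
$$\sum_ib_i\big[(Q^{ni})_+W^{ni}-(Q_+W)(s_{ni})\big]=O(\varepsilon^3).$$
The other steps have total length $O(\varepsilon)$, and on them this sum is $O(\varepsilon^2)$. Up to $O(\varepsilon^3)$, we are left with the quadrature error for
$$F(s)=\int_DQ_+W\,dx .$$

*Step 2: regularity of $F$.* We claim that $F''\in L^1(0,2)$ and that its extension by zero satisfies
$$
\|F''(\cdot+\delta)-F''\|_{L^1(\mathbb R)}\lesssim\delta^{1/2}\qquad(0<\delta\le1).\tag{17}
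$$
For fixed $x$, the distribution $\partial_s^2(Q_+W)$ consists of $H(Q)(QW)_{ss}$ and of point masses $|Q_s|W$ at the simple zeros of $Q(x,\cdot)$. The first part has uniformly bounded variation in $s$, so its integral over $D$ satisfies (17).

The point masses lie in the set $\{x\in D,\ 0<s<2,\ Q=0,\ Q_s\ne0\}$. Split this set into $d$ parts according to the first index $j$ for which $|Q_{x_jx_j}|$ is maximal. In the $j$-th part write $\xi=x_j$ and fix the other spatial coordinates. We obtain a semialgebraic set $\Gamma$ in the $(\xi,s)$-plane, on which the heat equation gives
$$0<|Q_s|\le d\,|Q_{\xi\xi}| .\tag{18}$$
By (18), $\Gamma$ has no interior points, contains no segment with constant $s$, and has only isolated points with $Q_\xi=0$.

We now apply cell decomposition for semialgebraic families [4, Chapters 3 and 7], with the coefficients and the fixed coordinates as parameters. Up to finitely many points, $\Gamma$ is a disjoint union of at most $C(K,d)$ graphs $\xi=\xi(s)$ of class $C^1$ over open intervals, with the following properties. On each graph $Q_\xi\ne0$, and the two functions
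$$g=Q_\xi,\qquad f=Q_s^2W/|Q_\xi|$$
are monotone in $s$ and do not change sign.

Since $\xi'=-Q_s/Q_\xi\neq0$, integration of the point masses of one graph over $\xi$ gives the measure $f\,ds$. Along the graph,
$$g'=Q_{\xi s}-Q_{\xi\xi}Q_s/g .$$
Hence $(g^2)'$ is bounded, and $g$ is Hölder continuous with exponent $1/2$. By (18) the same identity gives $|f|\lesssim1+|g'|$. As $g$ is monotone, $\int_I|f|\,ds\lesssim|I|^{1/2}$ for every subinterval $I$.

For a monotone function of one sign, extended by zero,
$$\|f(\cdot+\delta)-f\|_{L^1}\le2\sup_{|I|=\delta}\int_I|f|\,ds .$$
Summation over the graphs and integration over the other coordinates prove (17).

*Step 3: quadrature.* By (8) the formula is exact for quadratic polynomials. So its error on $I_n$ is $\lesssim\tau_n^2\inf_{c\in\mathbb R}\|F''-c\|_{L^1(I_n)}$. Let $\bar f(s)$ be the mean of $F''$ over $(s,s+\varepsilon)$. By (17), the total error is
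$$
\lesssim\varepsilon^2\big(\|F''-\bar f\|_{L^1}+\varepsilon\|\bar f'\|_{L^1}\big)\lesssim\varepsilon^{5/2}.\qquad∎
$$

*Proof of Theorem 3.1.* By Proposition 2.5 it suffices to show
$$|\mathcal E(q,w)|\lesssim h^{5/2-\eta}\|q(0)\|\,\|w(0)\|$$
for solutions $q,w$ of the Neumann heat equation. Extend both to $\mathbb R^d$ by a linear extension operator which is bounded in every $H^k$. Write $\Omega=\{\Phi<0\}$, where $\Phi$ is smooth and has zero as a regular value. Fix an integer $K\ge15/\eta$.

For $S=2^js_{n_0}\le T$, consider the block of steps with $S\le s_n<2S$. By (9), they lie in $[S,3S]$ and have length at most $\varepsilon S$, where $\varepsilon=4C_0hS^{-1/\gamma}\le1$. Put $\lambda=\varepsilon^{\eta/5}$ and $\ell=\lambda\sqrt S$.

Collect the steps into $O(S/\ell^2)$ groups of consecutive steps, each of total length at most $2\ell^2$. Cover $\Omega$ by those cubes $\mathcal C$ of a grid of width $\ell$ which meet it. For $f\in\{q,w\}$ let
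$$
N_{\mathcal C}(f)=\max_{|\alpha|+2k\le2K+2}S^{|\alpha|/2+k}\sup_{\mathcal C\times[S,3S]}|\partial_x^\alpha\partial_s^kf| .
$$
Apply the Sobolev inequality on the product of $[S,3S]$ and the concentric cube of side $\sqrt S$. These larger cubes overlap $O(\lambda^{-d})$ times. With (2) we get
$$
\sum_{\mathcal C}\ell^dN_{\mathcal C}(f)^2\lesssim\|f(0)\|^2 .\tag{19}
$$

For one cube and one group, take a base point with $x\in\mathcal C\cap\Omega$ and $s$ in the group. Replace $q$ and $w$ by their Taylor polynomials $Q$ and $W$, consisting of the terms with $|\alpha|+2k\le K$. The heat equation holds for each parabolically homogeneous part of the Taylor series, so $Q_s=\Delta Q$.

Translate the cube and the group to the origin, and rescale space by $\ell$ and time by $\ell^2$. The coefficients of $Q$ are then $O(N_{\mathcal C}(q))$. The difference $q-Q$ and its second time derivative are $O(\lambda^KN_{\mathcal C}(q))$. The same holds for $w$. Replacing $\Phi$ by its Taylor polynomial of degree $K+d$ changes $\mathcal C\cap\Omega$ by a set of measure $O(\ell^{K+d})$, which is a fraction $O(\lambda^K)$ of the cube.

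The rescaled steps have length at most $\varepsilon/\lambda^2\le1$. By Lemma A.1, used with degree $K+d$, the cube and the group contribute
$$
\lesssim\ell^{d+2}\big(\lambda^K+(\varepsilon/\lambda^2)^{5/2}\big)N_{\mathcal C}(q)N_{\mathcal C}(w)\lesssim\ell^{d+2}\varepsilon^{5/2-\eta}N_{\mathcal C}(q)N_{\mathcal C}(w).
$$
By (19) and the Cauchy–Schwarz inequality, the block contributes
$$\lesssim S\,(hS^{-1/\gamma})^{5/2-\eta}\|q(0)\|\,\|w(0)\| .$$
Since $\gamma>5/2$, summation over $S$ completes the proof. ∎

## Appendix B. Proof of Theorem 3.3

We first pass from $y_D$ to $\varphi$. The map $G$ is a homeomorphism of $L^2(\Omega)$, being strongly monotone and Lipschitz. The map $G-I$ is continuous from $L^2(\Omega)$ to $X$. Indeed, its integrand is continuous for each $s>0$ and is bounded in $X$ by $Cs^{-1/2}$. Since $G^{-1}=I-(G-I)\circ G^{-1}$, the map $G$ is also a homeomorphism of $X$. As $y_D=G(\varphi)+e^{-TA}v$, it suffices to prove the assertion for $\varphi\in X$.

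Call a critical point *bad* if it violates Assumption 3.2. The function $e^{-sA}\varphi$ depends continuously on $(\varphi,s)$, with values in $C^1$ for $s\ge0$ and in $C^2$ for $s>0$. So the triples $(\varphi,x,s)$ for which $(x,s)$ is bad form a closed set. Consequently, for each compact $\mathcal K\subset\bar\Omega\times[0,T]$, the set $U_{\mathcal K}$ of those $\varphi$ without bad points in $\mathcal K$ is open. This proves openness.

By Baire's theorem, it remains to prove that $U_{\mathcal K}$ is dense in each of the following three cases. Let $V_j$ be the span of the first $j$ eigenfunctions. The union of these spaces is dense in $X$, and it approximates every smooth element of $X$ in $C^2$. Moreover $e^{-sA}$ maps $V_j$ onto itself.

*Case $\mathcal K=\bar\Omega\times\{0,T\}$.* Let $\varphi\in V_j$. By Sard's theorem, after adding almost any constant to $\varphi$, neither $\nu u_a$ nor $\nu u_b$ is a critical value of $\varphi$ or of $e^{-TA}\varphi$.

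*Case $\mathcal K\subset\Omega\times(0,T]$.* By compactness there is a $j$ such that $f\mapsto(e^{-sA}f,\nabla e^{-sA}f)(x)$ maps $V_j$ onto $\mathbb R^{d+1}$ for all $(x,s)$ near $\mathcal K$. Replace $\varphi$ by $\varphi+f$. By the parametric transversality theorem, for almost every $f\in V_j$ and both $q=q_a,q_b$, zero is a regular value of $(q,\nabla q)$ near $\mathcal K$. This means that $\Delta p\,\det\nabla^2p\ne0$ at the critical points.

*Case $\mathcal K\subset\partial\Omega\times(0,T]$.* At a boundary point, the value, the tangential gradient and the second normal derivative of a smooth element of $X$ can be prescribed freely. As before, for large $j$ and almost every $f\in V_j$, zero is a regular value near $\mathcal K$ of both maps
$$(q,\nabla_{\partial\Omega}q)\qquad\text{and}\qquad(q,\nabla_{\partial\Omega}q,\partial_n^2q)$$
on the $d$-dimensional manifold $\partial\Omega\times(0,\infty)$.

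The second map has $d+1$ components, so it has no zeros there. Thus $\partial_n^2p\ne0$ at every critical point. Regularity of the first map shows that $\Delta p=q_s\ne0$ and that the tangential block of the Hessian is invertible. By (16), the full Hessian is invertible. ∎
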